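# A Short Averaging Proof That Optimal Clustering Aggregation Preserves Data Fragments

Claude

*Autonomous unpublished manuscript*

***Abstract*—A data fragment is a maximal set of points that no input clustering separates. Wu, Hu, Maybank, Zhu, and Li showed that every optimal consensus clustering keeps every fragment whole under two goodness measures: pairwise disagreement, and mutual information normalized by the logarithms of the numbers of clusters. For the second measure, at least one input must have more than one cluster. We give a short, self-contained proof in which one construction serves both measures. A split fragment is moved, in its entirety, into the cluster of one of its own points. Averaged over the choice of that point, this move strictly improves each measure. The only analytic tool is Jensen's inequality for $u\log u$.**

***Index Terms*—Averaging argument, clustering aggregation, comparison measure, data fragment, mutual information.**

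## I. Introduction

LET $\pi_1,\ldots,\pi_H$, with $H\ge1$, be partitions of a set $X$ of $N$ data points. Clustering aggregation seeks the partition of $X$ that agrees best with these inputs, as judged by a goodness measure. The points fall into classes, called fragments, within which the inputs make no distinction. Wu *et al.* [1] proved that no optimal partition splits a fragment, both for the comparison measure $D$ and for a normalized mutual information measure $\Phi$. For $\Phi$, one must set aside the degenerate case in which every input has a single cluster. The result allows aggregation algorithms to work with fragments in place of points. The purpose of this paper is to simplify its proof.

### A. Related Work

The relevant earlier arguments are of three kinds.

- *Exchange-based arguments.* Wu *et al.* [1] take two separated points of a fragment, calculate the exact effect of moving either point to the cluster of the other, and add the two results. For $\Phi$, this leads to the second difference of $u\log u$, whose monotonicity and convexity are then used. Theirs is the only earlier proof for $\Phi$ that we know.
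- *Twin-based arguments.* For $D$, the result is the classical unanimity property of median partitions, usually attributed to Régnier [4]; see also [5]. Reuniting indistinguishable points is a standard device for pairwise costs. It appears in Guo's work on critical cliques [6] and, recently, in Dallal and Krauthgamer's work on min-sum clustering [7, Claim 5.2]. Our treatment of $D$ is this known idea in averaged form.
- *Convexity-based arguments.* Geiger and Amjad [8, Th. 2] write a soft clustering as an average of hard ones. They deduce from convexity that, for a fixed set of cluster labels, at least one maximizer of mutual information is hard. Related results appear in [9] and [10]. This is the closest precedent for our treatment of $\Phi$. The result of [1], however, concerns every maximizer, and its measure depends on the number of clusters.

Vega-Pons and Avesani [11] have also studied the restriction of the search space to unions of fragments. We cite [4]–[6] and [11] for attribution, without a line-by-line comparison of proofs. No result of [1]–[11] is assumed below.

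### B. Notion of Gathering

To *gather* a fragment at one of its points is to move the whole fragment into the cluster of that point. A particular choice of point can make the partition worse. On average over all choices, however, every entry of every contingency table with an input stays the same. Convexity can therefore be applied directly to each term in the definition of $\Phi$, and the change in $\Phi$ never has to be calculated. Gathering also creates no new cluster, so the normalization can only help.

Section II defines gathering. Section III states and proves the result. Section IV compares the proof with that of [1], and Section V concludes.

## II. Gathering of Data Fragments

### A. Definition and Example

Clusters are nonempty, and $|\pi|$ is the number of clusters of a partition $\pi$. Two points belong to the same *fragment* if and only if they share a cluster in every input. Consequently:

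- each input cluster either contains a given fragment $F$ or is disjoint from it;
- each point outside $F$ lies in some input cluster disjoint from $F$.

A partition *splits* $F$ if none of its clusters contains $F$.

Fix a partition $\pi$ and a fragment $F$. For $z\in F$ and $C\in\pi$, put

$$
C^z=\begin{cases}C\cup F & \text{if } z\in C\\ C\setminus F & \text{if } z\notin C.\end{cases}\tag{1}
$$

The nonempty sets $C^z$ form a partition $\pi^z$, and $|\pi^z|\le|\pi|$. We write $\mathbb E$ for the average $\frac1{|F|}\sum_{z\in F}$.

For example, let the inputs be $\{\{1,2,3,4\},\{5,6\}\}$ and $\{\{1,2,3\},\{4,5,6\}\}$. The fragment $F=\{1,2,3\}$ is split by $\pi=\{\{1,2,4\},\{3,5,6\}\}$. Gathering at $1$ or $2$ gives $\{\{1,2,3,4\},\{5,6\}\}$, and gathering at $3$ gives $\{\{4\},\{1,2,3,5,6\}\}$. The first cluster thus has size $4$, $4$, or $1$. The average is its original size, $3$.

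### B. Average Counts

Gathering changes nothing outside $F$. Inside $F$, the cluster $C$ receives all $|F|$ points for $|C\cap F|$ choices of $z$, and no points for the other choices. It therefore receives $|C\cap F|$ points on average. Since an input cluster contains $F$ or is disjoint from it,

$$
\mathbb E\,|C^z|=|C|,\qquad \mathbb E\,|C^z\cap O|=|C\cap O|\quad\text{for every input cluster } O.\tag{2}
$$

## III. Main Theory and Its Proof

### A. Goodness Measures

The two measures are exactly those of [1, eqs. (1)–(5)].

*1) Comparison Measure:* Let $c_\pi(x,y)$ be the number of inputs that disagree with $\pi$ on whether $x$ and $y$ share a cluster. The measure of Gionis *et al.* [2], which is to be minimized, is

$$
D(\pi)=\sum_{(x,y)\in X^2}c_\pi(x,y).\tag{3}
$$

*2) Normalized Mutual Information Measure:* The measure of Strehl and Ghosh [3], which is to be maximized, is

$$
\Phi(\pi)=\sum_{i=1}^H\frac{I_i(\pi)}{\log|\pi|+\log|\pi_i|},\qquad
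I_i(\pi)=\sum_{C\in\pi}\sum_{O\in\pi_i}|C\cap O|\log\frac{|C\cap O|}{|C||O|/N}.\tag{4}
$$

A term $a\log(a/b)$ with $a=0$ is read as $0$. So is the quotient $0/0$ that arises when $|\pi|=|\pi_i|=1$.

We use the *log-sum inequality* [12, Th. 2.7.1]. Let $(a_t,b_t)$ be finitely many pairs of nonnegative numbers, with $a_t=0$ whenever $b_t=0$, and with means $a$ and $b>0$. Then

$$
\operatorname*{mean}_t\; a_t\log\frac{a_t}{b_t}\;\ge\;a\log\frac ab,\tag{5}
$$

and the inequality is strict unless the ratios $a_t/b_t$ with $b_t>0$ are all equal. Indeed, after division by $b$, this is Jensen's inequality for the strictly convex function $u\log u$ at the points $a_t/b_t$, with weights proportional to $b_t$.

In $I_i(\pi)$, the numbers $|C\cap O|$ and the numbers $|C||O|/N$ both sum to $N$. Hence (5) gives the familiar facts that $I_i(\pi)\ge0$, and that $I_i(\pi)>0$ if some $C\cap O$ is empty.

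### B. Main Proposition and Proofs

***Proposition (Wu et al. [1]):*** No minimizer of $D$ splits a fragment. If some input has at least two clusters, then no maximizer of $\Phi$ splits a fragment.

The condition on the inputs is implicit in [1] and cannot be removed. If every input is $\{X\}$, then $X$ is a fragment and $\Phi$ is identically zero, so every partition is a maximizer.

Some member of a finite family is at least as good as the average of the family. The Proposition therefore follows from the next two lemmas.

*1) Proof for the Measure $D$:*

***Lemma 1:*** If $\pi$ splits a fragment $F$, then $\mathbb E\,D(\pi^z)<D(\pi)$.

*Proof:* Pairs with both points outside $F$ keep their cost.

For $x\in F$ and $y\notin F$, we have $c_{\pi^z}(x,y)=c_\pi(z,y)$, because $x$ has joined the cluster of $z$ and no input distinguishes $x$ from $z$. Summing over $x\in F$ and averaging over $z$ gives $\sum_{z\in F}c_\pi(z,y)$. Thus the pairs with exactly one point in $F$ keep their total cost on average.

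Pairs with both points in $F$ cost nothing in $\pi^z$, whereas at least one of them costs $H$ in $\pi$. ■

*2) Proof for the Measure $\Phi$:*

***Lemma 2:*** If $\pi$ splits a fragment $F$ and some input has at least two clusters, then $\mathbb E\,\Phi(\pi^z)>\Phi(\pi)$.

*Proof:* For each $C\in\pi$ and $O\in\pi_i$, apply (5) to

$$
a_z=|C^z\cap O|,\qquad b_z=|C^z||O|/N\qquad(z\in F).
$$

By (2), the right side of (5) is the $(C,O)$ term of $I_i(\pi)$. Summing gives $\mathbb E\,I_i(\pi^z)\ge I_i(\pi)$. Since $|\pi^z|\le|\pi|$ and $I_i\ge0$,

$$
\mathbb E\,\Phi(\pi^z)\;\ge\;\sum_{i=1}^H\frac{\mathbb E\,I_i(\pi^z)}{\log|\pi|+\log|\pi_i|}\;\ge\;\Phi(\pi).\tag{6}
$$

If $F$ is a union of clusters of $\pi$, then gathering merges them, so $|\pi^z|<|\pi|$. For an input with $|\pi_i|\ge2$, the cluster $F$ of $\pi^z$ is disjoint from some cluster of $\pi_i$, so $I_i(\pi^z)>0$. The first inequality in (6) is then strict.

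Otherwise, some $C\in\pi$ meets $F$ and contains a point outside $F$. Choose an input cluster $O$ that contains this point and is disjoint from $F$. Because $\pi$ splits $F$, the set $C^z$ takes both of the values $C\cup F$ and $C\setminus F$. Thus $b_z$ takes two different positive values, while $a_z=|C\cap O|>0$ is constant. So (5) is strict for this pair $(C,O)$, and the second inequality in (6) is strict. ■

## IV. Discussions

The proof in [1] consists of four lemmas, supported by two appendices with 28 numbered equations. Table I shows what replaces its main steps. Short arguments for $D$ were already known, so the gain lies in the treatment of $\Phi$ and in the use of one average for both measures.

TABLE I
COMPARISON OF THE TWO PROOFS

| Step | Proof in [1] | Present proof |
|---|---|---|
| Change in $D$ | Exact formulas for two opposite moves | Only pairs inside $F$ matter on average |
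| Change in $\Phi$ | Exact formulas for two opposite moves | Not calculated |
| Analytic facts | Strict monotonicity and strict convexity of the second difference of $u\log u$ | Strict convexity of $u\log u$ |
| A move empties a cluster | Modifications left to the reader | Included in (6) |
| Denominators that vary with $i$ | Omitted in the exchange calculation | Retained in (6) |

Lemmas 1 and 2 do not assume that $\pi$ is optimal. This has two immediate consequences, with the same condition on the inputs in the case of $\Phi$.

1) The Proposition remains true when the candidates are limited to at most $k$ clusters, because gathering creates no cluster.
2) If there are $Z$ fragments, any partition can be turned into one that splits none of them by at most $Z$ gatherings, each strictly improving the chosen measure. The reason is that gathering one fragment never splits another.

## V. Conclusion

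This paper has reproved the fragment proposition of Wu *et al.* by averaging over the ways of gathering a split fragment. Under $D$, the cost inside the fragment vanishes and the remaining cost is unchanged on average. Under $\Phi$, provided that some input has more than one cluster, either the denominators decrease or Jensen's inequality is strict. In both settings, a partition that splits a fragment cannot be optimal.
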